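\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Error Trade-Offs and Matching Decoders\\ for Binary Fingerprinting with Large Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the optimal length of a binary fingerprinting code for $n$ users depends on its two error probabilities. False positives must have probability at most $\eps_1$ for coalitions of any size, false negatives must have probability at most $\eps_2$ for coalitions of size at most $c$, and the attack is arbitrary. Let $\eta=\ln(n/\eps_1)$ and $\gamma=\ln(1/\eps_2)/\eta$, and let $c\to\infty$ with $n\ge2c$, $\eps_1,\eps_2\le\frac13$ and $\eta/\ln c\to\infty$. If $\gamma\le e^{o(c)}$, then the optimal length over all encoders and decoders is
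\[
(2+o(1))\big(c+\sqrt{\gamma c(1-c/n)}\big)^2\eta .
\]
It is attained by a damped log-likelihood decoder, without cut-offs on the biases. For $n/c\to\infty$ we also treat all larger $\gamma$. At $\gamma=e^{\kappa c}$ with $\kappa<\ln2$ the length is multiplied by $(\frac2\pi\arcsin(2e^{-\kappa}-1))^2$. From $\kappa=\ln 2$ on it stays at $2^{c+o(c)}\eta$, even for $\eps_2=0$.

We also show that Laarhoven's undamped decoder, used without cut-offs and with a threshold fixed in advance, achieves no positive rate when $c$ is large.
\end{abstract}

\section{Introduction}

A distributor who wants to trace leaked content can give every user a differently marked copy. Several users may respond by mixing their copies. By the marking assumption of Boneh and Shaw~\cite{boneh98} they cannot change a segment in which all their copies agree, and a fingerprinting code uses this restriction to identify one of them.

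Tracing can fail by accusing an innocent user or by accusing no pirate. The fingerprinting capacity tells us how long the code must be for both probabilities to tend to zero. It does not say what it costs to make each of them as small as we prescribe, and that is the question studied here.

\subsection{Model}

There are $n$ users, and the game has three phases.

\paragraph{Encoder}
The distributor draws a secret key, which determines a code word $(X_{j,1},\dots,X_{j,\ell})\in\{0,1\}^\ell$ for each user $j$. Our lower bounds allow any such encoder. Our constructions are \emph{bias-based}: biases $P_1,\dots,P_\ell$ are drawn independently from one distribution, and given the biases, the $X_{j,i}$ are independent with $\pr(X_{j,i}=1)=P_i$. The \emph{arcsine distribution} has density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Conditioning it on a smaller interval is called using \emph{cut-offs}.

\paragraph{Collusion channel}
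A nonempty coalition, chosen independently of the key, sees its own code words and outputs $y\in\{0,1\}^\ell$. Each $y_i$ must be held by some member in position $i$. The attack is otherwise unrestricted: it may be randomized, have memory, and treat the members differently. The distributor is uninformed, that is, does not know the attack.

\paragraph{Decoder}
From $y$ and the key the distributor computes a set of accused users. The scheme is \emph{secure} if the following hold for all attacks.
\begin{itemize}
\item[(S)] For a coalition of any size, the probability that some innocent user is accused is at most $\eps_1$.
\item[(C)] For a coalition of size at most $c$, the probability that no member is accused is at most $\eps_2$.
\end{itemize}
Thus, as in Tardos' scheme~\cite{tardos03}, innocent users stay protected when the coalition is larger than expected. We write $\ell^*$ for the least length of a secure scheme, and we use the parameters of~\cite{laarhoven14}:
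\[
\eta=\ln(n/\eps_1),\qquad \gamma=\ln(1/\eps_2)/\eta .
\]
For $\eps_2=0$ we put $\gamma=\infty$.

\subsection{Related work}

\paragraph{Capacities}
Tardos~\cite{tardos03} constructed codes of length $100c^2\lceil\eta\rceil$. The work of Amiri and Tardos~\cite{amiri09} and of Huang and Moulin~\cite{huang12} on the capacity gives the asymptotic length $2c^2\ln n$, where first $n$ and then $c$ tends to infinity. Rates of order $2^{-c}/c$ appear when only one bias is used~\cite{huang12} or when the pirates know the biases~\cite{furon09}.

\paragraph{Capacity-achieving decoders}
Oosterwijk et al.~\cite{oosterwijk15} reached the constant $2$ with a simple decoder and cut-offs, and Ibrahimi et al.~\cite{ibrahimi13} bounded its error probabilities. Our starting point is the paper of Laarhoven~\cite{laarhoven14}; see also~\cite{laarhoven16}. Its Theorem~3 gives a log-likelihood decoder for a known, memoryless, symmetric attack and $\gamma<1$. For the interleaving attack, which copies a random member's symbol in each position, the resulting length is asymptotically
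\begin{equation}\label{eq:old}
2c^2\eta\,\frac{1+\sqrt\gamma}{1-\sqrt\gamma}.
\end{equation}
Its Theorem~4 states, with a proof sketch, that the decoder for this attack achieves the uninformed capacity without cut-offs. \v{S}kori\'c~\cite{skoric15} later introduced scores that use the symbol tallies of all users.

\paragraph{Separate error probabilities}
\v{S}kori\'c et al.~\cite{skoric08} decoupled $\eps_1$ and $\eps_2$ in Tardos' analysis. Their Gaussian approximation already suggests a length which is the square of a sum of two terms, one for each error. Laarhoven and De Weger~\cite{laarhoven14dcc} proved that $(\pi^2/2+O(c^{-1/3}))c^2\eta$ positions suffice against all attacks if $\gamma\le1$. Moulin~\cite{moulin08} gave achievable pairs of error exponents in variational form. We know of no published lower bound that gives the sharp dependence on $\eps_2$.

\subsection{Contributions}

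For $0\le\tau\le\frac12$, let
\[
\sigma(\tau)=\tfrac2\pi\arcsin(1-2\tau)
\]
be the arcsine measure of $[\tau,1-\tau]$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $c\to\infty$, and let $n\ge2c$, $\eps_1\in(0,\frac13]$ and $\eps_2\in[0,\frac13]$ depend on $c$. Suppose that $\eta/\ln c\to\infty$ and $c^{-1}\ln(1+\gamma)\to\kappa\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $\kappa=0$, then $\ell^*\sim2\big(c+\sqrt{\gamma c(1-c/n)}\big)^2\eta$.
\item[(b)] If $0<\kappa<\ln2$ and $n/c\to\infty$, then $\ell^*\sim2\,\sigma(1-e^{-\kappa})^2\,c\ln(1/\eps_2)$.
\item[(c)] If $\kappa\ge\ln2$ and $n/c\to\infty$, then $\ell^*=2^{c+o(c)}\eta$. This includes $\eps_2=0$.
\end{itemize}
\end{theorem}

For $\gamma=o(c)$, part (a) reduces to the familiar $2c^2\eta$. For $\gamma=c$ it gives $8c^2\eta$ if $n/c\to\infty$, and about $5.83c^2\eta$ if $n=2c$.

\paragraph{Simple decoding without cut-offs}
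We give a simple decoder that is secure at length
\[
(2+O(c^{-1/3}))\,c^2\eta\,\big(1+\sqrt{\gamma/c}\big)^2
\]
for large $c$, uniformly in $n$ and $\eps_1,\eps_2\in(0,1)$. Compared with~\eqref{eq:old}, the guarantee covers all attacks and all $\gamma<\infty$, and the correction depends on $\gamma/c$ instead of $\gamma$. The score is Laarhoven's, damped at extreme biases. Proposition~\ref{prop:fail} shows that a modification is needed: for thresholds fixed in advance, \cite[Theorem~4]{laarhoven14} does not hold.

\paragraph{Using the other code words}
Averaging the score over the bias, given the tally, produces the factor $1-c/n$ in part (a). Parts (b) and (c) use a joint test, which accuses a colluder with certainty if the pirates output too many unlikely symbols.

\paragraph{Lower bounds for all schemes}
The lower bounds assume nothing about the encoder or the decoder. They use (S) only for coalitions of size up to a large constant times $c$.

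\subsection{Outline}

Section~\ref{sec:models} describes the types of decoders and the regimes. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:dec} gives the matching decoders. Section~\ref{sec:disc} discusses what remains open.

\section{Different settings}\label{sec:models}

\subsection{Decoding complexity}

A \emph{simple} decoder decides about a user from that user's code word, the output $y$ and the biases. A \emph{tally-based} decoder may also use, for each $i$, the number of users holding $y_i$. Both need $n\ell$ score evaluations. A \emph{joint} decoder may use the code in any way; ours inspects all sets of at most $c$ users.

\subsection{Error regimes}

The three cases of Theorem~\ref{thm:main} can be explained informally. A symbol of probability $p$ is missed by all $c$ colluders in a fraction $(1-p)^c$ of the positions. Such positions start to provide evidence once there are more than about $\eta$ of them. If $\ell/\eta$ is subexponential, this happens only for $p=o(1)$. If $\ell/\eta\approx e^{\kappa c}$, it happens for all $p<1-e^{-\kappa}$, and the pirates must pass from outputting $0$ to outputting $1$ over a shorter interval of biases. At $\kappa=\ln2$ this interval disappears.

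\subsection{Roadmap}

The lower bounds of Theorem~\ref{thm:main} are Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}. The upper bounds in (a), (b) and (c) are Corollary~\ref{cor:tally}, Theorem~\ref{thm:joint} and Corollary~\ref{cor:zero}.

We often use Hoeffding's inequality~\cite{hoeffding63}: a sum of independent terms with ranges of lengths $r_i$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum r_i^2)$. The same bound holds for the lower tail, and for a sample without replacement from a bounded population. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}(a) or (b),
\[
\ell^*\ge(2-o(1))\,\sigma(1-e^{-\kappa})^2\big(c+\sqrt{\gamma c(1-c/n)}\big)^2\eta .
\]
\end{theorem}

The proof lets $m\ge c$ users shield an inner group $\cC$ of size $c$. Their output depends so little on each member of $\cC$ that, by (S), no member of $\cC$ can be accused. It is also close enough to an output of $\cC$ alone that, by (C), some member of $\cC$ must be accused.

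Fix a small $\delta>0$, and put
\[
\tau=1-e^{-\kappa}+\delta<\tfrac12,\qquad \lambda=\frac{1+\delta}{\sigma(\tau)^2},\qquad
m=\begin{cases}c&\text{if }\gamma\le\delta^2c,\\ \min(n,\lceil c/\delta\rceil)&\text{otherwise,}\end{cases}
\]
and $c_1=c(1-c/m)$, $c_0=c+\sqrt{\gamma c_1}$. Note that $m=c$ or $m\ge2c$, and that $c_0\ge(1-\delta)(c+\sqrt{\gamma c(1-c/n)})$. Since $\delta$ is arbitrary, it suffices to show that for a suitable absolute constant $K$ and all large $c$, no secure scheme has
\begin{equation}\label{eq:short}
\lambda\ell\le2(1-K\delta)c_0^2\eta .
\end{equation}
We assume~\eqref{eq:short} from now on. In particular $\ell\le2c_0^2\eta\le e^{\kappa c+o(c)}\eta$. In this section $\lesssim$ hides constants that depend on $\delta$ and $\kappa$, while the constants in $O(\delta)$ are absolute.

\subsection{A smooth collusion channel}

Choose a smooth nondecreasing $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ for $p\le\tau$ and $\pi/2$ for $p\ge1-\tau$, such that
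\[
J(p):=4\vartheta'(p)^2\le\frac{\lambda}{p(1-p)}\qquad(0<p<1).
\]
This is possible because $\int_\tau^{1-\tau}\frac12\sqrt{\lambda/(p(1-p))}\,dp=\frac\pi2\sqrt{1+\delta}$. Put $\chi_1=\sin\vartheta$ and $\chi_0=\cos\vartheta$, and let $\Phi(p)$ be the distribution that gives the symbol $a$ probability $\chi_a(p)^2$. For a given coalition and position, let $\Phi_\xi(p)$ be the mixture of $\Phi(p)$, with weight $1-\xi$, and the uniform distribution on the symbols that the coalition holds. If $p$ is a weighted average of the coalition's symbols, then $\Phi_\xi(p)$ respects the marking assumption.

We compare attacks with the R\'enyi divergence $D(Q\|R)=\delta^{-1}\ln\sum_yQ(y)^{1+\delta}R(y)^{-\delta}$, as is done in differential privacy~\cite{mironov17}. It is additive over independent positions, and H\"older's inequality gives, for every event $E$,
\begin{equation}\label{eq:holder}
Q(E)\le\big(e^{D(Q\|R)}R(E)\big)^{\delta/(1+\delta)}.
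\end{equation}

\begin{lemma}\label{lem:renyi}
Let $p,p'\in[0,1]$, $\Delta=|p-p'|$ and $0<\xi\le\frac12$. If the coalition holds every symbol $a$ with $\chi_a(p)>0$, then
\[
D(\Phi(p)\|\Phi_\xi(p'))-\tfrac12(1+\delta)^2J(p)\Delta^2\lesssim\Delta^3+\xi+\Delta^6/\sqrt\xi .
\]
\end{lemma}

\begin{proof}
Let $R=\Phi_\xi(p')$ and $\Gamma(r)=(r^{2+2\delta}-(1+\delta)r^2+\delta)/\delta$. As $\ln x\le x-1$, the divergence is at most $\sum_aR_a\Gamma(\chi_a(p)/\sqrt{R_a})$, summed over $a$ with $R_a>0$. We have $\Gamma(1)=\Gamma'(1)=0$, $\Gamma''(1)=4(1+\delta)$ and $\Gamma'''\ge0$, and $\Gamma'''\le12$ on $[1,\infty)$. So the divergence is at most
\[
2(1+\delta)\sum_a\big(\chi_a(p)-\sqrt{R_a}\big)^2+2\sum_a\big(\chi_a(p)-\sqrt{R_a}\big)_+^3\big/\sqrt{R_a}.
\]
Put $d_a=|\chi_a(p)-\chi_a(p')|$. Then $|\chi_a(p)-\sqrt{R_a}|\le d_a+\sqrt\xi$. For the first sum, use
\[
(d_a+\sqrt\xi)^2\le(1+\delta)d_a^2+(1+1/\delta)\xi,\qquad d_0^2+d_1^2\le(\vartheta(p)-\vartheta(p'))^2,
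\]
and expand $\vartheta$ around $p$.

A term of the second sum vanishes unless $\chi_a(p)>0$, and then $R_a\ge(\chi_a(p')^2+\xi)/2$. A nonnegative function on $\mathbb R$ with bounded second derivative satisfies $(\chi')^2\le2\|\chi''\|_\infty\chi$. Hence $d_a\lesssim\sqrt{\chi_a(p')}\,\Delta+\Delta^2$, and the term is $\lesssim\Delta^3+\Delta^6/\sqrt\xi+\xi$.
\end{proof}

\subsection{Sharing the risk}

In an arbitrary code some words are more conspicuous than others, and their owners should contribute less to the output. However, one user's weight must not depend much on another user's word. We therefore let each user compute a weight from their own word and a short piece of common \emph{advice}.

Number the $m$ users $1,\dots,m$, and let $x_{j,i}$ be their symbols. For positive weights $u_j$ with mean $\bar u$, and a nonempty set $\cA$ of these users, write
\[
u(\cA)=\sum_{j\in\cA}u_j,\qquad p_i^{\cA}=\frac1{u(\cA)}\sum_{j\in\cA}u_jx_{j,i},\qquad \bar p_i=p_i^{\{1,\dots,m\}}.
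\]
Let $v(x,p)=J(p)(x-p)^2/\lambda$ and $V_j=V_j(u)=\ell^{-1}\sum_iv(x_{j,i},\bar p_i)$. The function $v$ is bounded and Lipschitz in $p$, and the bound on $J$ gives
\begin{equation}\label{eq:avg}
\sum_ju_jV_j\le\sum_ju_j .
\end{equation}

The advice contains a $c$-subset $\cC\subseteq\{1,\dots,m\}$, whose complement we call $\cB$. If $\kappa>0$ it contains nothing else, and we set $u_j=1$ and $s=0$. If $\kappa=0$ it also contains positions $i_1,\dots,i_r$ and numbers $q_1,\dots,q_r\in\{0,\frac1N,\dots,1\}$, and we set
\[
u_j=\Big(\delta+\frac1r\sum_{k=1}^rv(x_{j,i_k},q_k)\Big)^{-1/2},\qquad s=\frac c{c_0}.
\]
Here $N\lesssim1$ and $r\lesssim\ln c$ are chosen below. In both cases $1\lesssim u_j\lesssim1$. Define
\[
\hat p_i=s\,p_i^{\cC}+(1-s)\,p_i^{\cB},\qquad Z_i=\sum_{j\in\cC}\frac{u_j}{\bar u}(x_{j,i}-\bar p_i).
\]
For large $c$, the case $m=c$ occurs only if $\kappa=0$. Then $s=1$ and $\hat p_i=p_i^{\cC}$. Call position $i$ \emph{forced} if $\chi_a(\hat p_i)>0$ for a symbol $a$ that no member of $\cC$ holds.

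\begin{lemma}\label{lem:advice}
There is a constant $K'=K'(\delta,\kappa)$ such that, for large $c$ and any symbols $x_{j,i}$, a fraction at least $c^{-K'}$ of all advice strings is \emph{good}, in the following sense:
\begin{itemize}
\item[(i)] if $\kappa=0$, then $(u_j/\bar u)^2V_j\le1+2\delta$ for every $j$;
\item[(ii)] $|u(\cC)-c\bar u|\le c^{2/3}$;
\item[(iii)] $\sum_iJ(\bar p_i)Z_i^2\le(1+4\delta)\lambda c_1\ell$ and $\sum_iZ_i^6\le K'c^3\ell$;
\item[(iv)] at most $\eta/c^2$ positions are forced.
\end{itemize}
\end{lemma}

\begin{proof}
First let $\kappa=0$. The map $u\mapsto((\delta+V_j(u))^{-1/2})_j$ is continuous and sends the cube $[(\delta+\max v)^{-1/2},\delta^{-1/2}]^m$ to itself. By Brouwer's theorem it has a fixed point $u^*$. By~\eqref{eq:avg},
\[
\sum_j1/u_j^*=\sum_ju_j^*(\delta+V_j(u^*))\le(1+\delta)\sum_ju_j^* .
\]
Together with $m^2\le(\sum_ju_j^*)(\sum_j1/u_j^*)$ this gives $(\bar u^*)^2\ge1/(1+\delta)$. So $(u_j^*/\bar u^*)^2V_j(u^*)\le1+\delta$ for all $j$.

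Draw $i_1,\dots,i_r$ independently and uniformly. By Hoeffding's inequality and a union bound, some $r\lesssim N^2\ln c$ ensures that, with probability at least $\frac12$, all $m$ averages $V_j(u^*)$ are within $1/N$ of the corresponding averages over the sampled positions. For such a sample, let $q_k$ be the grid point nearest to $\bar p_{i_k}$, computed with $u^*$. Then $\|u-u^*\|_\infty\lesssim1/N$. On the cube, $(u_j/\bar u)^2V_j(u)$ is Lipschitz in $\|\cdot\|_\infty$ with a constant $\lesssim1$. So (i) holds if $N$ is a large enough constant, for a fraction at least $\frac12(N+1)^{-r}$ of the strings $(i_k,q_k)_k$.

Fix such weights, or the unit weights if $\kappa>0$. By (i) or by~\eqref{eq:avg}, we have $\sum_j(u_j/\bar u)^2V_j\le(1+2\delta)m$. If $m=c$, then (ii)--(iv) are trivial. Otherwise draw $\cC$ uniformly. Each $Z_i$ is the sum of a sample without replacement from a population with sum zero, so
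\[
\expn\sum_iJ(\bar p_i)Z_i^2=\frac{c_1}{m-1}\,\lambda\ell\sum_j(u_j/\bar u)^2V_j\le(1+3\delta)\lambda c_1\ell .
\]
By Markov's inequality, the first part of (iii) has probability at least $\delta/2$. Hoeffding's inequality gives $\expn Z_i^6\lesssim c^3$, so the second part fails with probability at most $\delta/8$ if $K'$ is large. It also shows that (ii) fails with probability $o(1)$.

If a symbol $a$ makes a position forced, then its weighted frequency in $\cB$ exceeds $\tau$. It is therefore held by at least $\tau'(m-c)$ users, where $\tau'=\tau\min_ju_j/\max_ju_j$. A uniform $\cC$ avoids a given set of that size with probability at most $(1-\tau'(1-c/m))^c$. If $\kappa=0$, then $\tau'(1-c/m)\gtrsim1$. If $\kappa>0$, then $m=\lceil c/\delta\rceil$ because $n/c\to\infty$, and
\[
\tau'(1-c/m)\ge\tau(1-\delta)\ge1-e^{-\kappa}+\delta/2 .
\]
In both cases the probability is at most $e^{-\kappa'c}$ for a constant $\kappa'>\kappa$. The expected number of forced positions is thus at most $2\ell e^{-\kappa'c}=o(\eta/c^2)$, and (iv) fails with probability $o(1)$. So (ii)--(iv) hold for at least a fraction $\delta/4$ of the sets $\cC$.
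\end{proof}

\subsection{The shielding attack}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let users $1,\dots,m$ stand for a uniformly random ordered tuple of distinct users. We define three kinds of attack. In each, the positions are independent given the code words and the advice.
\begin{itemize}
\item \emph{Attack $Q$, by all $m$ users.} They draw uniformly from the good advice. In a forced position they output the common symbol of $\cC$, and elsewhere they sample from $\Phi(\hat p_i)$.
\item \emph{Attack $R^j$, by all except $j$.} They draw uniformly from all advice. If $j\in\cC$, they sample from $\Phi_\xi(s\,p_i^{\cC\setminus\{j\}}+(1-s)p_i^{\cB})$ with $\xi=1/(cc_0^2)$. Otherwise they output one of their words.
\item \emph{Attack $R^0$, by $\cC$.} The advice is drawn uniformly from all advice, before the key. The coalition $\cC$ samples from $\Phi_\xi(p_i^{\cC})$ with $\xi=c^{-3/2}$.
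\end{itemize}
All three respect the marking assumption. Each uses only the words of its own coalition, because $u_j$ is a function of the advice and the word of $j$.

Fix the words and good advice. We have
\begin{equation}\label{eq:diff}
p_i^{\cC}-\bar p_i=\frac{\bar uZ_i}{u(\cC)},\qquad p_i^{\cB}-\bar p_i=-\frac{\bar uZ_i}{u(\cB)},
\end{equation}
the second identity only if $m>c$. So $p_i^{\cC}$ and $\hat p_i$ differ from $\bar p_i$ by $\lesssim|Z_i|/c$. By (iii), $\sum_i(|Z_i|/c)^k\lesssim\ell c^{-k/2}$ for $1\le k\le6$.

In a forced position, $R^0$ and $R^j$ with $j\in\cC$ give the output of $Q$ probability at least $\xi/2$. By (iv), these positions add at most $\eta c^{-2}\ln(2/\xi)\lesssim\eta/c$ to each divergence below. Lemma~\ref{lem:renyi} applies in all other positions. For $R^0$ this is the definition of a forced position. For $R^j$ it holds because the weight of $j$ in $\hat p_i$ is less than $\tau$.

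\emph{Comparing $Q$ with $R^j$, for $j\in\cC$.} The arguments of the two channels differ by
\[
\Delta_i=\frac{su_j}{u(\cC)-u_j}\,|x_{j,i}-p_i^{\cC}|\lesssim\frac1{c_0}.
\]
This is zero if $\kappa>0$. If $\kappa=0$, then by (ii) the fraction equals $(1+o(1))u_j/(\bar uc_0)$. Moreover $\sum_iJ(\hat p_i)(x_{j,i}-p_i^{\cC})^2=\lambda\ell(V_j+o(1))$. The remainders in Lemma~\ref{lem:renyi} sum to $\lesssim\ell/(cc_0^2)\lesssim\eta/c$. By (i) and~\eqref{eq:short}, if $K$ is large enough,
\begin{equation}\label{eq:Dj}
D(Q\|R^j)\le(1+O(\delta))\frac{\lambda\ell}{2c_0^2}+o(\eta)\le(1-\delta)\eta .
\end{equation}

\emph{Comparing $Q$ with $R^0$, for $m>c$.} Now $\gamma>\delta^2c$, so $c_0^2\lesssim\gamma c$. For both choices of $s$ we have $(1-s)^2=(1+o(1))\gamma c_1/c_0^2$. By~\eqref{eq:diff} and (ii), the arguments differ by
\[
\Delta_i=(1-s)|p_i^{\cC}-p_i^{\cB}|=(1+o(1))(1-s)|Z_i|/c_1 .
\]
The remainders in Lemma~\ref{lem:renyi}, and the error from replacing $J(\hat p_i)$ by $J(\bar p_i)$, sum to $\lesssim\ell c^{-3/2}=o(\gamma\eta)$. By (iii) and~\eqref{eq:short},
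\begin{equation}\label{eq:D0}
D(Q\|R^0)\le(1+O(\delta))\frac{\gamma\lambda\ell}{2c_0^2}+o(\gamma\eta)\le(1-\delta)\gamma\eta .
\end{equation}

\emph{The contradiction.} We include any coins of the decoder in the key. Apply~\eqref{eq:holder} given the key, the tuple and the advice, and average using Jensen's inequality. By Lemma~\ref{lem:advice}, the advice of $Q$ has density at most $c^{K'}$ with respect to uniform advice. So if $d$ bounds the divergence for all good advice compatible with an event $E$, then
\begin{equation}\label{eq:transfer}
\pr_Q(E)\le\big(c^{K'}e^d\,\pr_R(E)\big)^{\delta/(1+\delta)}.
\end{equation}

Let $E_j$ be the event that $j\in\cC$, that $j$ is accused, and that nobody outside the tuple is accused. Under $R^j$, this requires that exactly one innocent user is accused and that this user is $j$. Given the other $m-1$ users, the key, the advice and the output, $j$ is uniform among the remaining $n-m+1$ users. So (S) gives
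\[
\pr_{R^j}(E_j)\le\frac{\eps_1}{n-m+1}\le me^{-\eta}.
\]
Since $m\lesssim c$ and $\eta/\ln c\to\infty$, \eqref{eq:Dj} and~\eqref{eq:transfer} yield $\sum_{j=1}^m\pr_Q(E_j)=o(1)$.

Let $E_0$ be the event that no member of $\cC$ is accused. If $m=c$, then $\pr_Q(E_0)\le\frac13$ by (C). If $m>c$, then $\pr_{R^0}(E_0)\le e^{-\gamma\eta}$ by (C), and \eqref{eq:D0} and~\eqref{eq:transfer} give $\pr_Q(E_0)=o(1)$. Finally, by (S), the probability under $Q$ that someone outside the tuple is accused is at most $\frac13$. These events cover all outcomes, so $1\le\frac23+o(1)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:main}(c), $\ell^*\ge2^{c-o(c)}\eta$.
\end{corollary}

\begin{proof}
For each $\kappa_0\in(0,\ln2)$ and large $c$, a secure scheme remains secure when $\gamma$ is lowered to $e^{\kappa_0c}$. Theorem~\ref{thm:lower} then gives $\ell^*\ge e^{\kappa_0c}\eta$ for large $c$.
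\end{proof}

\section{Decoders}\label{sec:dec}

For a bias $p$, let $p(y)$ be the probability of the symbol $y$, so that $p(1)=p$ and $p(0)=1-p$. Our scores are built from
\begin{equation}\label{eq:h}
h(x,y,p)=f(p(y))\,\big(\ind\{x=y\}-p(y)\big),
\end{equation}
for a weight function $f$. For an innocent user, $h$ has mean zero given $y$ and $p$. The choice $f(p)=1/p$ is the score of Oosterwijk et al.~\cite{oosterwijk15}, and then $\ln(1+h/c)$ is the score of Laarhoven~\cite{laarhoven14}.

Suppose that the bias has the arcsine distribution and that $z$ of $k$ given users hold $y$. Given their symbols, the probability $P$ of the symbol $y$ has the $\mathrm{Beta}(z+\frac12,k-z+\frac12)$ distribution. Integration by parts gives
\begin{equation}\label{eq:stein}
\expn[(z-kP)G(P)]=\expn[\cT G(P)],\qquad \cT G(p):=(p-\tfrac12)G(p)-p(1-p)G'(p).
\end{equation}
For $z\ge1$ this is valid if $G\in C^1(0,1]$ and $|G|+p|G'|=O(p^{-4/3})$. This is Stein's identity for the Beta distribution, which also underlies the fingerprinting lemma of Steinke and Ullman~\cite{steinke17}.

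\subsection{Simple and tally-based decoders}

In this subsection the biases follow the arcsine distribution, without cut-offs.

\subsubsection{The undamped score}

\begin{proposition}\label{prop:fail}
Let $c$ be a sufficiently large constant, let $n>c$, and let $f(p)=1/p$. Accuse user $j$ if $\sum_i\ln(1+h(X_{j,i},y_i,P_i)/c)$ exceeds a threshold that depends only on $\ell,n,c,\eps_1,\eps_2$. Then, as $\ell\to\infty$, one of the two errors has probability $1-o(1)$ for some attack by $c$ users.
\end{proposition}

\begin{proof}
With $a=1/(c-1)$, the score in one position is $\ind\{x=y\}\ln(1+a/p(y))-\ln(1+a)$. Under the all-$1$ attack, which outputs $1$ whenever possible, a colluder's mean score per position is
\[
\mu=\expn\Big[P\ln\Big(1+\frac aP\Big)\Big]+\expn\Big[(1-P)^c\ln\Big(1+\frac a{1-P}\Big)\Big]-\ln(1+a),
\]
where $P$ is arcsine distributed. Since $\expn[t/(P+t)]=\sqrt{t/(1+t)}$, the first term is
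\[
\int_0^a\big(1-\sqrt{t/(1+t)}\big)\,dt=a-\tfrac23a^{3/2}+O(a^2).
\]
The second is at most $a\,\expn(1-P)^{c-1}=a\binom{2c-2}{c-1}4^{1-c}\le a^{3/2}/\sqrt\pi$. As $\frac23-\frac1{\sqrt\pi}>\frac1{10}$, we get $\mu\le-c^{-3/2}/10$ for large $c$.

Under the interleaving attack an innocent user has $\expn h=0$, $\expn h^2=1$ and $h\ge-1$. That user's mean score is therefore at least $-1/(2c(c-1))$, which exceeds $-c^{-3/2}/20$ for large $c$.

Now apply the law of large numbers. If the threshold is at least $-\ell c^{-3/2}/20$, then all colluders escape under the all-$1$ attack with probability $1-o(1)$. If it is smaller, then a given innocent user is accused under the interleaving attack with probability $1-o(1)$.
\end{proof}

The proof sketch of~\cite[Theorem~4]{laarhoven14} treats the extreme biases as negligible. They contribute order $c^{-3/2}$ to the mean, whereas the signal has order $c^{-2}$. The proposition says nothing about thresholds that are calibrated after seeing $y$.

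\subsubsection{The damped score}

For parameters $\delta>0$ and $c_0>1$, use~\eqref{eq:h} with
\begin{equation}\label{eq:f}
f(p)=\frac1{p+\delta p^{2/3}},
\end{equation}
and accuse $j$ if
\[
S_j=\sum_{i=1}^\ell\ln\Big(1+\frac{H_{j,i}}{c_0}\Big)>\eta .
\]
For the simple decoder, $H_{j,i}=h(X_{j,i},y_i,P_i)$. For the tally-based decoder, $H_{j,i}$ is the average of this expression when the probability of $y_i$ is drawn from $\mathrm{Beta}(t+\frac12,n-t+\frac12)$, where $t$ users hold $y_i$. For a fixed symbol $y_i$, this is the conditional expectation of $h$ given the $i$th column of the code. Using tallies in place of biases is an idea of \v{S}kori\'c~\cite{skoric15}. In both cases $H_{j,i}\ge-1$.

\begin{theorem}\label{thm:dec}
There is an absolute constant $K$ with the following property. Let $0<\delta<1/K$ and $\ell\ge2c_0^2\eta/(1-K\delta)$. Then both decoders satisfy (S). Moreover, for every integer $c$ with $(K/\delta)^3\le c<c_0$, and every attack by at most $c$ users, the probability that no colluder is accused is at most
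\[
\exp\Big(-\frac{(c_0-c)^2}{\rho c}\,\eta\Big).
\]
Here $\rho=1$ for the simple decoder. For the tally-based decoder we require $n\ge2c$, and $\rho=1-c/n$.
\end{theorem}

The scheme does not depend on $c$, so the bound holds for all these $c$ at once. As in~\cite{tardos03}, we bound an exponential moment of the coalition's total score. The estimate for one position is the following.

\begin{lemma}\label{lem:one}
There is an absolute constant $K_0$ with the following property. Let $w,b>0$ and $\nu=w+b$ satisfy $K_0\nu^{1/3}\le\delta\le1$. Consider $k$ colluders. Put $\rho_k=1$ for the simple decoder, and $\rho_k=1-k/n$ with $n\ge2k$ for the tally-based one. Suppose that $k(w+\rho_kb)\le1$. In one position, condition on the colluders' symbols and fix an output $y$ held by at least one of them. Then
\[
W=\frac bw\sum_{j=1}^k\ln(1+wH_j)\qquad\text{satisfies}\qquad \expn e^{-W}\le1-\frac b2(1-K_0\delta).
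\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. We have $k\nu\le2$, and $\nu$ is small if $K_0$ is large. Let $z\ge1$ colluders hold $y$, let $P$ be as in~\eqref{eq:stein}, and abbreviate $f(P)$ to $f$. We use $pf(p)\le1$ and $p|f'|+p^2|f''|=O(f)$. Write $h_j$ for the value of~\eqref{eq:h} for colluder $j$, and put
\begin{gather*}
\Sigma_0=\sum_jh_j=(z-kP)f,\qquad \Sigma=\sum_jH_j,\\
U=\expn f^2,\qquad V=\expn[P(1-P)f^2],\qquad T=\expn[(kP)^{3/2}f^3].
\end{gather*}
These expectations are finite because $z\ge1$.

\emph{First and second moments.} By~\eqref{eq:stein}, $\expn\Sigma=\expn\Sigma_0=\expn\cT f$. Also
\[
\sum_jh_j^2=kP(1-P)f^2+(z-kP)(1-2P)f^2 ,
\]
so Jensen's inequality and~\eqref{eq:stein} give
\begin{equation}\label{eq:sq}
\expn\sum_jH_j^2\le kV+O(U).
\end{equation}
Applying~\eqref{eq:stein} twice,
\[
\expn\Sigma_0^2=kV+\expn[(z-kP)\cT(f^2)]=kV+\expn[\cT\cT(f^2)]=kV+O(U).
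\]
For the tally-based decoder, let $t$ users hold $y$. By~\eqref{eq:stein} for all $n$ users, $(t-nP)f-\cT f$ has mean zero given the column. So $\Sigma$ is the conditional expectation, given the column, of
\[
\Sigma_0-\frac kn\big((t-nP)f-\cT f\big)=\rho_k\Sigma_0+\frac kn\cT f-\frac kn\big(t-z-(n-k)P\big)f .
\]
Given $P$, the count $t-z$ is binomial with parameters $n-k$ and $P$. Further, $\expn(\cT f)^2=O(U)$ and $\expn[\Sigma_0\cT f]=\expn[\cT(f\cT f)]=O(U)$. The second moment of the right side is thus $(\rho_k^2+\rho_kk/n)kV+O(U)$. For both decoders we obtain
\begin{equation}\label{eq:var}
\expn\Sigma^2\le\rho_kkV+O(U).
\end{equation}

\emph{The negative tail.} Let $L=(kP-z)_+\le kP$. By~\eqref{eq:stein} with $G=f^3L^2$, followed by H\"older's inequality,
\[
\expn[f^3L^3]=O(\expn[f^3kPL])=O\big(\expn[f^3L^3]^{1/3}\,T^{2/3}\big).
\]
Hence $\expn[f^3L^3]=O(T)$, and $\expn\Sigma_-^3=O(T)$ by Jensen's inequality. Distinguishing $kP\le2z$ from $kP>2z$ gives $(kP)^3z^{-3/2}=O((kP)^{3/2}+L^3)$, so also
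\begin{equation}\label{eq:third}
\expn[(kPf)^3]\,z^{-3/2}=O(T).
\end{equation}

\emph{Expanding the exponential.} Write $W=b\Sigma-R$. Since $H_j\ge-1$,
\[
0\le R\le\frac{bw}{2(1-w)}\sum_jH_j^2,\qquad b\Sigma\ge W\ge-4 .
\]
The function $\psi(x)=e^{-x}-1+x$ is convex, so
\begin{equation}\label{eq:psi}
\psi(W)\le\psi(b\Sigma)+(e^{-W}-1)R\le\tfrac12b^2\Sigma^2+O(b^3\Sigma_-^3+W_-R).
\end{equation}
The holders of $y$ share one value $H_j=H^+\ge0$. The others share the value $-H^-$, where $H^-\in[0,1]$ is $Pf$ or its conditional expectation. If $W<0$, then $z\ln(1+wH^+)\le2kwH^-\le2$, and hence $zH^+=O(kH^-)$. On this event we therefore have $R=O(bw(kH^-)^2/z)=O(1)$. Since $W_-\le b\Sigma_-+R$, Young's inequality gives
\[
W_-R=O\big(b^3\Sigma_-^3+R^{3/2}\ind\{W<0\}\big).
\]
By Jensen's inequality and~\eqref{eq:third}, the error term in~\eqref{eq:psi} has expectation $O(b\nu^2T)$.

Insert \eqref{eq:sq}, \eqref{eq:var} and~\eqref{eq:psi} into $e^{-W}=1-b\Sigma+R+\psi(W)$. Using $k(w+\rho_kb)\le1$ and $V\le U$, we get
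\begin{equation}\label{eq:exp}
\expn e^{-W}\le1-b\,\expn\big[\cT f-\tfrac12P(1-P)f^2\big]+O\big(b(\nu U+\nu^2T)\big).
\end{equation}

\emph{Absorbing the error.} Let $d(p)=\delta p^{2/3}f(p)^2$. On $(0,2\nu]$, the function $f$ is within a constant factor of $p^{-2/3}/\delta$, and $(1-p)^{k-z-1/2}$ is within a constant factor of $1$. On this interval, $f^2$ times the density of $P$ is thus comparable to a multiple of $p^{z-11/6}$. The exponent is at least $-\frac56$, so
\[
\expn[f^2;P<\nu]=O(\expn[f^2;\nu\le P\le2\nu]).
\]
It follows that $\nu U=O(\nu^{1/3}\expn[P^{2/3}f^2])$. Next, $\nu^2T=O(\expn[\sqrt{\nu P}f^2])$, and $\sqrt{\nu p}\le\nu+\nu^{1/3}p^{2/3}$. If $K_0$ is large, the error term in~\eqref{eq:exp} is therefore at most $b\,\expn d(P)/12$.

A direct computation from~\eqref{eq:f} gives
\[
\cT f-\tfrac12p(1-p)f^2-\frac d{12}=\frac12+d\cdot\Big(\frac{1-p}6-\frac1{2f}-\frac1{12}\Big).
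\]
As $1/(2f)\le p^{2/3}$, the bracket is positive for $p\le\frac1{100}$. For larger $p$ it is bounded, and $d=O(\delta)$. So the right side is at least $\frac12-O(\delta)$ for all $p$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
For (S) we argue as in~\cite[Theorem~3]{laarhoven14}. Let $j$ be innocent, and condition on $y$ and on all other code words. The $H_{j,i}$ are then independent with mean zero, so $\expn e^{S_j}=1$ and $\pr(S_j>\eta)\le\eps_1/n$. A union bound gives (S).

Take $K=2K_0$, $w=1/c_0$ and $b=(1/c-1/c_0)/\rho$. Then $\nu\le2/c$, so $K_0\nu^{1/3}\le\delta$. For a coalition $\cC$ of size $k\le c$ we have $k\rho_k\le c\rho$, and so $k(w+\rho_kb)\le1$. Given the coalition's words and $y$, the positions are independent, whatever the attack, and Lemma~\ref{lem:one} applies to each of them. Hence
\[
\expn\exp\Big(-bc_0\sum_{j\in\cC}S_j\Big)\le\exp(-bc_0^2\eta).
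\]
If no colluder is accused, then $\sum_{j\in\cC}S_j\le c\eta$. By Markov's inequality this has probability at most $\exp(-bc_0(c_0-c)\eta)$, and $bc_0=(c_0-c)/(\rho c)$.
\end{proof}

Taking $\delta=Kc^{-1/3}$ and $c_0=c+\sqrt{\gamma\rho c}$ gives the upper bound in Theorem~\ref{thm:main}(a).

\begin{corollary}\label{cor:tally}
Let $c$ be sufficiently large. Uniformly in $n\ge c$ and $\eps_1,\eps_2\in(0,1)$, the simple decoder is secure at length $(2+O(c^{-1/3}))(c+\sqrt{\gamma c})^2\eta$. If $n\ge2c$, the tally-based decoder is secure at length
\[
(2+O(c^{-1/3}))\big(c+\sqrt{\gamma c(1-c/n)}\big)^2\eta .
\]
\end{corollary}

\subsection{Joint decoders}

\subsubsection{Decoding without false negatives}

Consider any bias-based encoder and fix $\tau\le\frac12$. Call position $i$ \emph{surprising} if $P_i(y_i)\le\tau$. For a set $\cA$ of users, define
\[
M(\cA)=\sum_{i\text{ surprising}}\ \prod_{j\in\cA}\frac{\ind\{X_{j,i}\ne y_i\}}{1-P_i(y_i)},\qquad M_0=\frac{4c^2}{(1-\tau)^c}\ln\frac{2n^c}{\eps_1}.
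\]
The \emph{joint test} accuses $j$ if there is a set $\cA\not\ni j$ with $|\cA|<c$ such that
\[
M(\cA)\ge M_0\qquad\text{and}\qquad M(\cA\cup\{j\})\le\big(1-\tfrac1{2c}\big)M(\cA).
\]

\begin{lemma}\label{lem:test}
For a coalition of any size, the joint test accuses an innocent user with probability at most $\eps_1/2$. If the coalition has at most $c$ members and at least $2M_0$ positions are surprising, then the test always accuses a colluder.
\end{lemma}

\begin{proof}
Fix an innocent $j$ and a set $\cA$, and condition on the biases, on $y$ and on all words except that of $j$. Then $M(\cA\cup\{j\})$ is a sum of independent terms, and its mean is $M(\cA)$. The $i$th term lies in an interval $[0,r_i]$, where $r_i\le(1-\tau)^{-c}$ and $\sum r_i\le2M(\cA)$. By Hoeffding's inequality, the pair $(j,\cA)$ causes an accusation with probability at most $\exp(-M_0(1-\tau)^c/(4c^2))=\eps_1/(2n^c)$. There are at most $n^c$ pairs.

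For the second claim, start from $M(\emptyset)\ge2M_0$ and add the members of the coalition $\cC$ one at a time. If none is accused, then by induction $M$ is at least $(1-\frac1{2c})^k\,2M_0\ge M_0$ after $k\le c$ steps. But $M(\cC)=0$ by the marking assumption.
\end{proof}

If all biases equal $\frac12$ and $\tau=\frac12$, then every position is surprising. This gives the upper bound in Theorem~\ref{thm:main}(c).

\begin{corollary}\label{cor:zero}
For all $n$, $c$ and $\eps_1\in(0,1)$ there is a secure scheme with $\eps_2=0$ and length $\lceil8c^22^c\ln(2n^c/\eps_1)\rceil$.
\end{corollary}

\subsubsection{The intermediate regime}

For $0<\kappa<\ln2$, the joint test prevents the pirates from using unlikely symbols often. We combine it with a score that is rescaled to the remaining interval of biases.

\begin{theorem}\label{thm:joint}
Under the assumptions of Theorem~\ref{thm:main}(b), $\ell^*\le(2+o(1))\,\sigma(1-e^{-\kappa})^2\,c\gamma\eta$.
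\end{theorem}

\begin{proof}
Fix $0<\tau_0<\tau<1-e^{-\kappa}$ and $\delta>0$. Implied constants may depend on these. Put $\sigma_0=\sigma(\tau_0)$ and $\ell=\lceil2(1+\delta)\sigma_0^2c\gamma\eta\rceil$. Draw the biases from the arcsine distribution conditioned on $I=[\tau_0,1-\tau_0]$.

On $[\tau,1-\tau_0]$ define
\[
f(p)=\frac{\zeta(\arcsin(2p-1))}{\sqrt{p(1-p)}},\qquad \zeta(\theta)=\frac1{\sigma_0}\tan\Big(\frac\pi4-\frac\theta{2\sigma_0}\Big).
\]
Then $f(1-\tau_0)=0$, and on this interval
\[
\cT f-\tfrac12p(1-p)f^2=-\zeta'-\tfrac12\zeta^2=\frac1{2\sigma_0^2}.
\]
Extend $f$ smoothly to $I$ with $f(\tau_0)=0$, and choose a constant $\Lambda>0$ such that
\begin{equation}\label{eq:riccati}
\cT f-\tfrac12p(1-p)f^2+\Lambda\ind\{p\le\tau\}\ge\frac1{2\sigma_0^2}\qquad\text{on }I.
\end{equation}
Accuse $j$ if the joint test does, or if $\sum_ih(X_{j,i},y_i,P_i)>\eta'$. Since $h$ is bounded, Hoeffding's inequality gives a threshold $\eta'=O(\sqrt{\ell\eta})$ that an innocent user exceeds with probability at most $\eps_1/(2n)$. With Lemma~\ref{lem:test}, this proves (S).

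For (C), condition on the words of $k\le c$ colluders and on $y$, and consider one position, in which $z$ colluders hold the output. Its probability $P$ now has the Beta distribution conditioned on $I$. So~\eqref{eq:stein} holds for all smooth $G$ that vanish at both ends of $I$. Let $\Sigma_0=(z-kP)f(P)$. Taking for $G$ the functions $f$, $(z-kp)f^2$, $\cT(f^2)$ and $(z-kp)^3f^4$, we find
\begin{gather*}
\expn\Sigma_0=\expn\cT f,\qquad \expn\Sigma_0^2=k\,\expn[P(1-P)f^2]+O(1),\\
\expn\Sigma_0^4=O\big(\expn|\Sigma_0|^3+k\,\expn\Sigma_0^2\big).
\end{gather*}
The last bound and H\"older's inequality give $\expn\Sigma_0^4=O(c^2)$. The variable $W=(\Sigma_0+\Lambda\ind\{P\le\tau\})/c$ is bounded. So by~\eqref{eq:riccati}, uniformly in $k$ and $z$,
\[
\expn e^{-W}\le1-\expn W+\tfrac12\expn W^2+O(\expn|W|^3)\le1-\frac1{2\sigma_0^2c}+O(c^{-3/2}).
\]
If no colluder is accused, then by Lemma~\ref{lem:test} the sum of $W$ over all positions is at most $\eta'+2\Lambda M_0/c$. This is $o(\gamma\eta)$, because $\eta'=O(\eta\sqrt{c\gamma})$, $M_0=O(c^3(1-\tau)^{-c}\eta)$ and $1/(1-\tau)<e^\kappa$. By Markov's inequality, the probability of this event is at most $\exp(-(1+\delta-o(1))\gamma\eta)$, which is at most $\eps_2$ for large $c$. Finally let $\delta\to0$ and $\tau_0\to1-e^{-\kappa}$.
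\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Simple decoding}
In the setting of Theorem~\ref{thm:main}(a) with $n/c\to\infty$, the arcsine encoder and a simple decoder are asymptotically optimal among all schemes. Lowering $\eps_2$ costs nothing to first order as long as $\gamma=o(c)$. We have not optimized the damping or computed $K$, so we make no claim about small coalitions.

\paragraph{Joint decoding}
For exponential $\gamma$, the joint test beats the formula of part (a), but it inspects about $n^c$ sets of users. We do not know whether a fast decoder can do the same. In part (c) we have determined only the exponential order of $\ell^*/\eta$.

\paragraph{Further generalizations}
Theorem~\ref{thm:main} does not cover $\eta=O(\ln c)$, $n<2c$, or exponential $\gamma$ with $n=O(c)$. Our lower bounds also leave open the trade-off when (S) is required only for coalitions of size at most $c$. For larger alphabets, the first question is what replaces the factor $\sigma(1-e^{-\kappa})^2$.

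\end{document}
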